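# Estimating the Privacy Level of a Jittered β-model from a Single Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from privatized data usually takes the release mechanism as known. We ask whether it can be learned from the release itself, for a β-model network on $p$ nodes that has been made edge $\pi$-differentially private by jittering. Once the node parameters spread over at least three values, one release determines both flipping probabilities, and hence $\pi$. We give a closed-form estimator based on signed counts of forests with at most six edges. Its relative error, of order $\min\{1,\ \pi^{-1}p^{-1}+\pi^{-6}p^{-7/2}\}$, is minimax optimal. Thus the privacy level can be estimated consistently if and only if $\pi\gg p^{-7/12}$, a range which includes releases that say asymptotically nothing about any individual node. If one flipping probability is known, the threshold is $p^{-3/5}$. The lower bounds follow from a general total variation inequality for random graphs whose small tree densities agree. The exponents depend on the logistic link: under the probit link, consistent estimation fails whenever $\pi\le p^{-1/2-\eta}$ for a fixed $\eta>0$.

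## 1. Introduction.

Network data record relationships that are often confidential, and edge differential privacy is a standard way to formalize their protection. One simple mechanism flips the status of each pair of nodes at random and publishes the resulting network (Karwa, Krivitsky and Slavković, 2017). A non-edge becomes an edge with probability $\alpha$, and an edge is deleted with probability $\beta$. This is called jittering, and the two rates determine the privacy level $\pi$.

Chang, Hu, Kolaczyk, Yao and Yi (2024) study jittering for the β-model of Chatterjee, Diaconis and Sly (2011). They estimate the node parameters by a method of moments, prove consistency for $\pi\gg p^{-1/3}\log^{1/6}p$, and develop simultaneous inference. For the release of noisy degrees, Karwa and Slavković (2016) obtain asymptotic normality, and Mandal and Nandy (2026) obtain minimax rates up to logarithmic factors. All these works assume a known mechanism.

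This paper asks what a release reveals about its own rates. The question arises when the rates were not documented, when a reader wants to check a declared privacy level, and when the flips are measurement errors. For an arbitrary underlying network, Chang, Kolaczyk and Yao (2022) show that one noisy copy with unknown rates does not suffice to estimate subgraph densities. They estimate the rates with error $O_{\rm p}(p^{-1})$ from two replicates if one rate is known, and from three otherwise, assuming that $1-\alpha-\beta$ stays away from zero. In a privacy setting, replicates are costly because each one weakens the guarantee.

Model structure can take the place of replicates. Hausman, Abrevaya and Scott-Morton (1998) identify misclassification rates in binary regression through the nonlinearity of the link, using observed covariates. Peixoto (2018) infers network error rates by Bayesian computation under a block model. In the β-model the covariates are replaced by $p$ unknown parameters, none of which can be estimated when $\pi\ll p^{-1/2}$. One might expect the rates to be lost at the same point, but they are not. Our contributions are the following.

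- First, we determine when one release identifies the rates. Three distinct node parameters are needed for two unknown rates, and two for one unknown rate.
- Second, we construct a closed-form estimator that is consistent for $\pi\gg p^{-7/12}$, or for $\pi\gg p^{-3/5}$ when one rate is known. For all $\pi\gtrsim p^{-1/2}$ it estimates $(\alpha,\beta)$ with error $O_{\rm p}(p^{-1})$ from a single copy. Substituting it into the estimator of Chang et al. (2024) leaves their limit laws unchanged.
- Third, we prove matching minimax lower bounds, with no logarithmic gap. The main tool bounds the total variation distance between two latent variable models that have the same small tree densities.
- Lastly, we show that the polynomial gain beyond $p^{-1/2}$ disappears when the logistic link is replaced by the probit link.

Section 2 describes the model and settles identifiability. Section 3 presents the estimator and its convergence rates. Section 4 gives the lower bounds, and Section 5 treats the probit link. All proofs are in the supplement that follows.

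*Notation.* Write $[p]=\{1,\ldots,p\}$. Positive constants $c,C$ may change from line to line, and never depend on $p$ or on the rates. We write $x\lesssim y$ for $x\le Cy$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\ll y$ for $x/y\to0$. Total variation distance is denoted by ${\rm TV}$.

## 2. Jittering with unknown rates.

### 2.1. The model.

Let $\sigma(x)=e^x/(1+e^x)$. In the β-model the edges $X_{ij}$, $i<j$, are independent with $\mathbb P(X_{ij}=1)=\sigma(\theta_i+\theta_j)$. Let $\alpha,\beta\in[0,1/2]$ and $\gamma=1-\alpha-\beta>0$. The jittered network $\mathbf Z$ has independent edges with

$$\mathbb P(Z_{ij}=1)=\alpha+\gamma\,\sigma(\theta_i+\theta_j).\tag{2.1}$$

Its privacy level is

$$\pi=\log\max\Big(\frac{1-\alpha}{\beta},\frac{1-\beta}{\alpha}\Big)=\log\Big\{1+\frac{\gamma}{\min(\alpha,\beta)}\Big\};\tag{2.2}$$

see Proposition 2 and Remark 1 of Chang et al. (2024). In particular, $\pi\asymp\gamma$ when $\gamma\le1/4$.

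It is convenient to center at $1/2$. Put $Y_{ij}=Z_{ij}-1/2$, $a=\alpha-1/2$ and $b=1/2-\beta$. Then

$$\mathbb E(Y_{ij})=K(\theta_i,\theta_j),\qquad K(x,y)=a+(b-a)\sigma(x+y).$$

Since $a\le0\le b$ and $b-a=\gamma$, we have $|K|\le\gamma$.

Throughout, $\boldsymbol\theta\in[-L,L]^p$ for a fixed $L>0$. Let $\mathcal P$ be the compact space of probability measures on $[-L,L]$ with the weak topology. Let $\mu_{\boldsymbol\theta}\in\mathcal P$ be the empirical distribution of $\theta_1,\ldots,\theta_p$.

### 2.2. Identifiability.

**Proposition 1.** *Let $\alpha,\beta\in(0,1/2)$, and let the entries of $\boldsymbol\theta\in(-L,L)^p$ take exactly $m$ values, each at least twice. The law of $\mathbf Z$ determines $(\alpha,\beta,\boldsymbol\theta)$ if and only if $m\ge3$. When $\alpha$ is known, it determines $(\beta,\boldsymbol\theta)$ if and only if $m\ge2$.*

For uniform results we assume $\mu_{\boldsymbol\theta}\in\mathcal U$, for a fixed class $\mathcal U$ as follows. Ties among the $\theta_i$ are no longer required.

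**Condition 1.** The set $\mathcal U\subset\mathcal P$ is closed and has nonempty interior, and each of its members has at least $m$ support points.

An example is $\mathcal U=\{\mu:\int\prod_{i<j\le m}(x_i-x_j)^2\,d\mu^{\otimes m}\ge\eta\}$ for small $\eta>0$. For $m=2$, this is a lower bound on the variance.

## 3. Estimation of the privacy level.

### 3.1. A moment estimator based on forests.

The log odds in the β-model cancel around a four-cycle. This is the tetrad device used by Graham (2017) and Charbonneau (2017) to remove fixed effects. Write $K_{ij}=K(x_i,x_j)$. Since $(K_{ij}-a)/(b-K_{ij})=e^{x_i+x_j}$,

$$(K_{12}-a)(K_{34}-a)(b-K_{14})(b-K_{23})=(K_{14}-a)(K_{23}-a)(b-K_{12})(b-K_{34}).\tag{3.1}$$

The product over the whole cycle occurs on both sides and cancels, so only forests remain. Define the polynomials

$$\begin{aligned}
A&=y_{12}+y_{34}-y_{14}-y_{23},\qquad B=y_{14}y_{23}-y_{12}y_{34},\\
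D&=(y_{12}+y_{34})y_{14}y_{23}-(y_{14}+y_{23})y_{12}y_{34}.
\end{aligned}$$

After division by $b-a$, (3.1) becomes

$$ab\,A+(a+b)B=D\qquad\text{at }y_{ij}=K_{ij}.\tag{3.2}$$

Averaging (3.2) over all nodes gives $0=0$, by antisymmetry. We therefore first attach pendant edges, multiplying by

$$w_1=y_{15}y_{26}\qquad\text{or}\qquad w_2=y_{15}y_{26}y_{67}.$$

For $r=1,2$, let $A_r,B_r,D_r$ be the integrals of $Aw_r,Bw_r,Dw_r$, evaluated at $y_{ij}=K_{ij}$, against $\mu^{\otimes7}$. Every monomial in these three polynomials is a forest, with $r+2$, $r+3$ and $r+4$ edges respectively.

**Proposition 2.** *For any real $a<b$ and any $\mu\in\mathcal P$, the following assertions hold.*

*(a) $ab\,A_r+(a+b)B_r=D_r$ for $r=1,2$.*

*(b) If $\mu$ has at least two support points, then $aA_1+B_1>0$ and $bA_1+B_1>0$.*

*(c) If $\mu$ has at least three support points, then $A_1B_2-A_2B_1<0$.*

Let $\hat A_r,\hat B_r,\hat D_r$ be the averages of $Aw_r,Bw_r,Dw_r$, evaluated at $y_{ij}=Y_{\iota(i)\iota(j)}$, over all injections $\iota:[7]\to[p]$. Solve the linear system

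$$\hat A_rs_2+\hat B_rs_1=\hat D_r,\qquad r=1,2,$$

and let $\hat a\le\hat b$ be the roots of $z^2-s_1z+s_2$. Our estimator is

$$\hat\alpha=1/2+\hat a,\qquad\hat\beta=1/2-\hat b.\tag{3.3}$$

When $\alpha$ is known, we use the first equation only:

$$\hat\alpha=\alpha,\qquad\hat\beta=\frac12-\frac{\hat D_1-a\hat B_1}{a\hat A_1+\hat B_1}.\tag{3.4}$$

Estimates are projected onto $[0,1/2]$, and an undefined or nonreal estimate is set to $1/2$. We obtain $\hat\pi\in[0,\infty]$ from (2.2). The case of known $\beta$ follows by taking the complementary network. No tuning parameter is involved.

### 3.2. Convergence rates and phase transition.

Since $\alpha$ and $\beta$ both tend to $1/2$ as $\gamma\to0$, we measure error on the relative scale. Define

$$\mathcal L=\min\Big\{1,\frac{|\hat\alpha-\alpha|+|\hat\beta-\beta|}{\gamma}\Big\},\qquad\mathcal L_\pi=\min\Big\{1,\Big|\frac{\hat\pi}{\pi}-1\Big|\Big\},$$

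$$r_k(\gamma)=\min\Big\{1,\ \frac1{\gamma p}+\frac1{\gamma^kp^{(k+1)/2}}\Big\}.$$

**Theorem 1.** *The following bounds hold uniformly over $p\ge7$, $\mu_{\boldsymbol\theta}\in\mathcal U$, and $\alpha,\beta\in[0,1/2]$ with $\gamma>0$.*

*(a) Under Condition 1 with $m=3$, the estimator (3.3) satisfies $\mathbb E(\mathcal L)\lesssim r_6(\gamma)$.*

*(b) Under Condition 1 with $m=2$, the estimator (3.4) satisfies $\mathbb E(\mathcal L)\lesssim r_5(\gamma)$.*

*The same bounds hold for $\mathcal L_\pi$ if $\min(\alpha,\beta)\ge C_1$ for a fixed $C_1>0$.*

**Remark 1.** (a) The rate changes at $\gamma\asymp p^{-1/2}$. Above this level, (3.3) has absolute error $O_{\rm p}(p^{-1})$. Below it, the relative error is $O_{\rm p}(\gamma^{-6}p^{-7/2})$ as long as $\gamma\gg p^{-7/12}$.

(b) Suppose $\gamma\ll p^{-1/2}$. Changing one $\theta_\ell$ arbitrarily moves $p-1$ Bernoulli means by at most $\gamma$. The Kullback–Leibler divergence is $O(\gamma^2p)=o(1)$. So for $p^{-7/12}\ll\pi\ll p^{-1/2}$ the privacy level can be estimated, although no two values of a node parameter can be told apart, even with all other parameters known.

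### 3.3. Inference for the node parameters.

Chang et al. (2024) use $\hat\theta_\ell=\frac12\log(\hat\mu_{\ell,1}/\hat\mu_{\ell,2})$. Here $\hat\mu_{\ell,1}$ and $\hat\mu_{\ell,2}$ are the averages, over distinct $i,j\ne\ell$, of

$$(Y_{i\ell}-a)(b-Y_{ij})(Y_{j\ell}-a)\qquad\text{and}\qquad(b-Y_{i\ell})(Y_{ij}-a)(b-Y_{j\ell}).$$

Let $\tilde\theta_\ell$ be the same statistic computed with the estimated rates (3.3).

**Proposition 3.** *Let Condition 1 hold with $m=3$, let $\mu_{\boldsymbol\theta}\in\mathcal U$, and let $\alpha,\beta\in(C_1,1/2)$. If $\gamma\gg p^{-1/3}\log^{1/6}p$, then*

$$\max_{\ell\in[p]}|\tilde\theta_\ell-\hat\theta_\ell|=O_{\rm p}(\gamma^{-1}p^{-1}).$$

**Remark 2.** The asymptotic standard deviation of $\hat\theta_\ell$ is at least of order $\gamma^{-1}p^{-1/2}$. Estimating the rates therefore moves the standardized coordinates by $O_{\rm p}(p^{-1/2})$, uniformly in $\ell$. Hence the three limit laws in Theorem 1 of Chang et al. (2024) also hold for $\tilde{\boldsymbol\theta}$. So does the simultaneous Gaussian approximation in their Theorem 3, under its conditions, by Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

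## 4. Minimax lower bounds.

### 4.1. Matching tree densities.

For a graph $F$ on $[v]$ and a bounded symmetric function $W$ on $[0,1]^2$, the density of $F$ is

$$\tau(F,W)=\int_{[0,1]^v}\prod_{ij\in E(F)}W(u_i,u_j)\,du.$$

Let $W_t(u,u')$ be symmetric in $(u,u')$ and continuously differentiable on $[0,t_0]\times[0,1]^2$. Draw independent uniform variables $U_1,\ldots,U_p$. Given these, draw independent edges with probabilities $1/2+\varepsilon W_t(U_i,U_j)$. Denote by $P_t$ the marginal law of the network.

**Theorem 2.** *Fix $k\ge1$. Suppose that $\tau(T,W_t)$ does not depend on $t$, for every tree $T$ with at most $k$ edges. If $p\ge k+2$, $\varepsilon\sup|W|\le1/4$ and $0<\varepsilon\le p^{-1/2}$, then*

$${\rm TV}(P_t,P_0)\le Ct\,\big\{\varepsilon^{k+1}p^{(k+2)/2}+\varepsilon^3p^{3/2}\big\},\qquad t\in[0,t_0].$$

*The constant depends only on $k$ and on a bound for the first derivatives of $W$.*

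**Remark 3.** The two terms correspond to trees with $k+1$ edges and to triangles. The theorem is a network counterpart of the moment matching bounds of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Those arguments use independence across coordinates, which is unavailable here.

We use the classical orthogonal expansion in centered edges (Janson, 1994). It also underlies the signed subgraph tests of Bubeck, Ding, Eldan and Rácz (2016) and Bangachev and Bresler (2025). Dan (2026) proves lower bounds against an Erdős–Rényi null for alternatives that preserve all tree densities. Skeja, Gutiérrez Espinoza, Skerman and Wein (2026) compare two planted models using low-degree tests. In Theorem 2 both laws may be inhomogeneous, and the bound applies to every test.

### 4.2. Optimality of the rates.

For $\gamma_*\in(0,1/4]$, let $\mathcal R(\gamma_*)$ be the minimax risk, for either loss $\mathcal L$ or $\mathcal L_\pi$, over

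$$\{(\alpha,\beta,\boldsymbol\theta):\ \alpha,\beta\le1/2,\ \ \gamma_*/2\le\gamma\le\gamma_*,\ \ \mu_{\boldsymbol\theta}\in\mathcal U\}.$$

Let $\mathcal R_{=}(\gamma_*)$ be the minimax risk under the further restriction $\alpha=\beta$. Let $\mathcal R_\alpha(\gamma_*)$ be the minimax risk when estimators may use the true $\alpha$.

**Theorem 3.** *Let $\mathcal U\subset\mathcal P$ have nonempty interior. There exist $c>0$ and $p_0$ such that the following hold for all $p\ge p_0$ and $\gamma_*\in(0,1/4]$.*

*(a) $\mathcal R(\gamma_*)\ge c\,r_6(\gamma_*)$.*

*(b) $\mathcal R_=(\gamma_*)\ge c\,r_6(\gamma_*)$, provided that the interior of $\mathcal U$ contains a measure symmetric about zero.*

*(c) $\mathcal R_\alpha(\gamma_*)\ge c\,r_5(\gamma_*)$.*

**Remark 4.** (a) Under the conditions of Theorem 1, we obtain $\mathcal R\asymp r_6$ and $\mathcal R_\alpha\asymp r_5$. Uniformly consistent estimation is possible exactly when $\pi\gg p^{-7/12}$ for two unknown rates, and exactly when $\pi\gg p^{-3/5}$ for one. By part (b), knowing that the rates are equal need not help.

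(b) The lower bounds are local, since $\mathcal U$ may be any fixed neighborhood of a given distribution.

(c) The exponent $7/12$ has an algebraic origin. There are thirteen trees with one to five edges. We show that twelve of their densities can be varied freely through $\mu$. The equation $ab\,A_1+(a+b)B_1=D_1$ then fixes the thirteenth. One equation cannot determine two rates, so trees with six edges and seven vertices are needed.

## 5. Extension to the probit link.

Theorem 2 applies to any smooth link, whereas (3.2) uses the logistic form. For the probit link, the tree densities impose no local constraint on the rates.

**Theorem 4.** *Replace $\sigma$ in (2.1) by the standard normal distribution function $\Phi$. Let $\mathcal U$ have nonempty interior. For every $k\ge2$ there exist $c_k>0$ and $p_k$ such that*

$$\mathcal R_\alpha(\gamma_*)\ge c_k\,r_k(\gamma_*)\qquad\text{for all }p\ge p_k,\ \gamma_*\in(0,1/4].$$

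*In particular, if $\gamma_*\le p^{-1/2-\eta}$ for a fixed $\eta>0$, no estimator is uniformly consistent, even when $\alpha$ is known.*

We claim no matching upper bound for the probit link.

# Supplement: proofs.

We also write $K$ for the operator $Kg(x)=\int K(x,y)g(y)\,\mu(dy)$. Inner products and norms are those of $L^2(\mu)$. The function $d=K1$ is strictly increasing on $\mathbb R$.

## A. Proofs of Propositions 1 and 2.

### A.1. Proof of Proposition 2.

(a) Put $S=K_{12}+K_{34}$, $R=K_{12}K_{34}$, $S'=K_{14}+K_{23}$ and $R'=K_{14}K_{23}$. The left side of (3.1) minus the right side equals

$$\begin{aligned}
&(a^2-Sa+R)(b^2-S'b+R')-(a^2-S'a+R')(b^2-Sb+R)\\
&\qquad=(b-a)\{SR'-S'R-ab(S-S')-(a+b)(R'-R)\}.
\end{aligned}$$

So (3.1) and (3.2) are equivalent. Multiply (3.2) by $w_r$ and integrate.

(b) Let $\bar\sigma=1-\sigma$, and write $\sigma_{ij}=\sigma(x_i+x_j)$. At $y_{ij}=K_{ij}$,

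$$aA+B=(b-a)^2(\sigma_{14}\sigma_{23}-\sigma_{12}\sigma_{34}),\qquad bA+B=(b-a)^2(\bar\sigma_{14}\bar\sigma_{23}-\bar\sigma_{12}\bar\sigma_{34}).$$

Both $\sigma$ and $\bar\sigma$ are strictly log-concave. Hence both expressions have the sign of $(x_1-x_3)(x_2-x_4)$.

Integrating $w_1$ over $x_5,x_6$ gives $d(x_1)d(x_2)$. The polynomials $A$ and $B$ change sign under each of the swaps $1\leftrightarrow3$ and $2\leftrightarrow4$. We may therefore replace this weight by

$$\tfrac14\{d(x_1)-d(x_3)\}\{d(x_2)-d(x_4)\}.$$

The integrands are now nonnegative. They are positive when $x_1\ne x_3$ and $x_2\ne x_4$, an event of positive probability.

(c) Let $m_1=\langle1,d\rangle$, $f=d-m_1$ and $h=Kf-\langle1,Kf\rangle$. The weights $w_1,w_2$ integrate to $d(x_1)d(x_2)$ and $d(x_1)Kd(x_2)$. By antisymmetry we may center each factor. The weights become $f(x_1)g_r(x_2)$, with $g_1=f$ and $g_2=h+m_1f$. Direct integration gives

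$$A_r=\langle h,g_r\rangle,\qquad B_r=\|f\|^2\langle f,g_r\rangle-m_1\langle h,g_r\rangle.$$

Consequently,

$$A_1B_2-A_2B_1=-\|f\|^2\{\|f\|^2\|h\|^2-\langle f,h\rangle^2\}.$$

Since $f\ne0$, it remains to rule out $h=\lambda f$. In that case $K(f-\lambda)$ is constant on the support of $\mu$, which has at least three points. By Rolle's theorem there are $s<s'$ with

$$\int\sigma'(s+y)\{f(y)-\lambda\}\,\mu(dy)=0=\int\sigma'(s'+y)\{f(y)-\lambda\}\,\mu(dy).$$

Let $\nu$ be the probability measure proportional to $\sigma'(s+y)\mu(dy)$, and put $\rho(y)=\sigma'(s'+y)/\sigma'(s+y)$. The two equations imply ${\rm Cov}_\nu(\rho,f)=0$. But $f$ is strictly increasing, and $\rho$ is strictly decreasing because $(\log\sigma')''=-2\sigma'<0$. The covariance is therefore negative, a contradiction. This last step is an instance of the variation diminishing argument of Karlin (1968). $\square$

### A.2. Proof of Proposition 1.

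Let $m\ge2$. The law of $\mathbf Z$ gives $K(\theta_i,\theta_j)$ for $i\ne j$. Comparison at a third node shows whether $\theta_i=\theta_j$. Since every value is repeated, the law also gives each $K(\theta_i,\theta_i)$. It thus determines $A_r,B_r,D_r$ at $\mu_{\boldsymbol\theta}$.

By Proposition 2, these determine $b$ given $a$. If $m\ge3$, they determine $ab$ and $a+b$, and hence $a<b$. Each $\theta_i$ is then recovered from $K(\theta_i,\theta_i)$.

Conversely, suppose there are only two values $x\ne x'$. Evaluate $A,B,D$ at $x_1=x_2=x$ and $x_3=x_4=x'$. As shown above, $aA+B>0$. For $\tilde a$ near $a$, put $\tilde b=(D-\tilde aB)/(\tilde aA+B)$, which is near $b$. Then (3.2), and hence (3.1), holds for $(\tilde a,\tilde b)$ with the same values of $K$.

The function $G=\log\{(K-\tilde a)/(\tilde b-K)\}$ therefore satisfies $2G(x,x')=G(x,x)+G(x',x')$. So $(\tilde a,\tilde b)$, together with the node parameters $G(x,x)/2$ and $G(x',x')/2$, gives the same law.

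Finally, if $m=1$, any small change in $\beta$ can be absorbed by the common node parameter. $\square$

## B. Proof of Theorem 1.

For a forest $F$ on $[7]$, let $\hat\tau_F$ be the average of $\prod_{ij\in E(F)}Y_{\iota(i)\iota(j)}$ over injections $\iota$. Let $\tau_F=\int\prod_{ij\in E(F)}K_{ij}\,d\mu_{\boldsymbol\theta}^{\otimes7}$. The following lemma is proved in Section G.1.

**Lemma 1.** *If $F$ has $e$ edges and $1\le e\le k\le6$, then*

$$\gamma^{-e}\,\mathbb E|\hat\tau_F-\tau_F|\lesssim\gamma^{-1}p^{-1}+\gamma^{-k}p^{-(k+1)/2}.$$

For (a), consider the six normalized coefficients $A_r/\gamma^{r+2}$, $B_r/\gamma^{r+3}$ and $D_r/\gamma^{r+4}$. They are continuous functions of $(a/\gamma,\mu)$ on the compact set $[-1,0]\times\mathcal U$. By Proposition 2(c), the determinant of the normalized linear system is bounded away from zero. Its solution is $(s_1,s_2)=((a+b)/\gamma,\,ab/\gamma^2)$, and the associated quadratic has discriminant $1$.

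The map from the six coefficients to the two roots is therefore well defined and uniformly Lipschitz within a fixed distance $\eta_0>0$ of the true coefficients. At the normalized empirical coefficients, its value is $(\hat a,\hat b)/\gamma$.

Let $\Delta$ be the largest of the six normalized estimation errors. If $\Delta\le\eta_0$, then $\mathcal L\lesssim\Delta$, since projection cannot increase the error. Otherwise $\mathcal L\le1\le\Delta/\eta_0$. Lemma 1 with $k=6$ proves (a).

For (b), the denominator $(aA_1+B_1)/\gamma^4$ is bounded away from zero, by Proposition 2(b) and compactness. Only forests with at most five edges enter (3.4). The same argument applies with $k=5$.

Lastly, the function (2.2) is Lipschitz on $[C_1/2,1/2]^2$, and $\pi\ge\log(1+2\gamma)\ge\gamma$. Hence $\mathcal L_\pi\lesssim\mathcal L$ when $\mathcal L\le C_1/2$. Otherwise this bound is trivial. $\square$

## C. Proof of Proposition 3.

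By Theorem 1, $\delta=|\hat\alpha-\alpha|+|\hat\beta-\beta|=O_{\rm p}(p^{-1})=o_{\rm p}(\gamma)$. Note also that $\gamma^2p\gg\log p$. Let $\overline{(\cdot)}$ denote the average over distinct $i,j\ne\ell$. Hoeffding's inequality and a union bound give, uniformly in $\ell$,

$$\overline{Y_{i\ell}}=O_{\rm p}(\gamma),\qquad\overline{Y_{ij}}=O_{\rm p}(\gamma),\qquad\overline{Y_{i\ell}Y_{j\ell}}=\big(\overline{Y_{i\ell}}\big)^2+O(p^{-1})=O_{\rm p}(\gamma^2).$$

Apply Hoeffding's inequality first conditionally on the edges at $\ell$, and then to those edges. This gives, again uniformly,

$$\overline{Y_{i\ell}Y_{ij}}=\overline{Y_{i\ell}K(\theta_i,\theta_j)}+O_{\rm p}(p^{-1}\log^{1/2}p)=O_{\rm p}(\gamma^2).$$

In $\hat\mu_{\ell,1}$ and $\hat\mu_{\ell,2}$, each average of a product of $n$ of the $Y$'s is multiplied by a monomial of degree $3-n$ in $(a,b)$. Substituting the estimated rates therefore changes them by $O_{\rm p}(\gamma^2\delta)$, uniformly in $\ell$.

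By Remark 2(a) of Chang et al. (2024), $\min_{\ell,k}\hat\mu_{\ell,k}\ge c\gamma^3$ with probability tending to one under the stated conditions. Taking logarithms gives the bound $O_{\rm p}(\delta/\gamma)$. $\square$

## D. Proof of Theorem 2.

We differentiate the expectation of a test function in $t$, and then integrate by parts repeatedly in the latent variables. Fix $t$. Let $W'$ be the derivative of $W_t$ in its first argument, and let $M$ bound $|W'|$ and $|\partial_tW_t|$.

### D.1. A bound for one term.

Let $\varphi$ be any real function of the network. Let $\Psi(\mathbf y)$ be its expectation when the edges are independent with means $q_e=1/2+y_e$. Then $\Psi$ is a multilinear polynomial. For an edge set $S$, write $\partial_S=\prod_{e\in S}\partial/\partial y_e$. Differentiating the likelihood gives

$$\partial_S\Psi(\mathbf y)=\mathbb E_{\mathbf y}\Big\{\varphi\prod_{e\in S}\frac{Z_e-q_e}{q_e(1-q_e)}\Big\}.$$

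By Parseval's identity,

$$\sum_S\{\partial_S\Psi(\mathbf y)\}^2\prod_{e\in S}q_e(1-q_e)=\mathbb E_{\mathbf y}(\varphi^2).\tag{D.1}$$

From now on $y_{ij}=\varepsilon W_t(U_i,U_j)$, so that $q_e(1-q_e)\ge3/16$. Let $G$ be a connected graph on $[v]$ with $e(G)\ge1$ edges, and let $F$ be continuous on $[0,1]^v$. Define

$$\Lambda(G,F)=\varepsilon^{e(G)}\sum_\iota\mathbb E\big\{F(U_{\iota(1)},\ldots,U_{\iota(v)})\,\partial_{\iota(G)}\Psi(\mathbf y)\big\},$$

where $\iota$ runs over injections $[v]\to[p]$. A given edge set equals $\iota(G)$ for at most $v!$ injections. If $|\varphi|\le1$, the Cauchy–Schwarz inequality and (D.1) yield

$$|\Lambda(G,F)|\le\{v!\,(16/3)^{e(G)}\}^{1/2}\,\|F\|_\infty\,\varepsilon^{e(G)}p^{v/2}.\tag{D.2}$$

With $G_0$ a single edge, the chain rule gives

$$\frac{d}{dt}\mathbb E_{P_t}(\varphi)=\Lambda(G_0,\partial_tW_t/2).\tag{D.3}$$

### D.2. Integration by parts.

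Let $F^{(r)}$ be $F$ integrated over its first $r$ arguments. Thus $F^{(0)}=F$, and $\bar F=F^{(v)}$ is a constant. The difference $F^{(r-1)}-F^{(r)}$ has integral zero in $u_r$.

Let $F_r$ be minus the integral of this difference in the $r$th argument, from $0$ to $u_r$. Then $F_r$ vanishes at $u_r=0$ and $u_r=1$, and

$$F=\bar F-\sum_{r=1}^v\frac{\partial F_r}{\partial u_r},\qquad\|F_r\|_\infty\le2\|F\|_\infty.$$

Insert this into $\Lambda(G,F)$, and integrate the $r$th term by parts in $U_{\iota(r)}$. There is no boundary term. For $i=\iota(r)$,

$$\frac{\partial}{\partial U_i}\partial_{\iota(G)}\Psi=\varepsilon\sum_{j\ne i}W'(U_i,U_j)\,\frac{\partial}{\partial y_{ij}}\partial_{\iota(G)}\Psi.$$

Terms with $ij\in\iota(G)$ vanish by multilinearity. Split the others according to whether $j$ lies outside or inside the range of $\iota$. We obtain

$$\begin{aligned}
\Lambda(G,F)=\bar F\,\Lambda(G,1)&+\sum_{r=1}^v\Lambda\big(G+\{r,v+1\},\ F_rW'(u_r,u_{v+1})\big)\\
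&+\sum_{r=1}^v\ \sum_{\substack{s\in[v]\setminus\{r\}\\ rs\notin E(G)}}\Lambda\big(G+\{r,s\},\ F_rW'(u_r,u_s)\big).
\end{aligned}\tag{D.4}$$

If $G$ is a tree, the first sum contains trees with one more edge, and the second contains graphs with exactly one cycle.

Apply (D.4) to (D.3). Keep applying it to the terms of the first sum until their trees have $k+1$ edges. Since $\Lambda(G,1)$ depends only on the isomorphism class of $G$, the result is

$$\frac{d}{dt}\mathbb E_{P_t}(\varphi)=\sum_Tc_T\Lambda(T,1)+\sum_{n=1}^N\Lambda(G_n,\tilde F_n).\tag{D.5}$$

Here $T$ runs over isomorphism classes of trees with one to $k$ edges. Each $G_n$ is either a tree with $k+1$ edges, or has $v$ vertices and $v$ edges for some $3\le v\le k+1$. Both $N$ and $\|\tilde F_n\|_\infty$ are bounded in terms of $k$ and $M$. None of $c_T$, $G_n$ and $\tilde F_n$ depends on $\varphi$.

### D.3. The coefficients $c_T$ vanish.

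Suppose not, and let $T_0$ have the fewest edges among the trees with $c_T\ne0$. Apply (D.5) to

$$\varphi=\sum_\iota\prod_{e\in\iota(T_0)}(Z_e-1/2),\qquad\text{for which}\qquad\Psi(\mathbf y)=\sum_\iota\prod_{e\in\iota(T_0)}y_e.$$

The expectation $\mathbb E_{P_t}(\varphi)$ is a fixed multiple of $\tau(T_0,W_t)$. So the left side of (D.5) is zero.

On the right side, $\partial_{\iota(G)}\Psi=0$ unless $G$ is isomorphic to a subgraph of $T_0$. This removes every $G_n$. By minimality, it also removes every $T\ne T_0$ with $c_T\ne0$. Finally, $\partial_{\iota(T_0)}\Psi$ is the number of automorphisms of $T_0$, so $\Lambda(T_0,1)>0$. Hence $c_{T_0}=0$, a contradiction.

Now take any $|\varphi|\le1$. By (D.2), (D.5) and $\varepsilon^2p\le1$,

$$\Big|\frac{d}{dt}\mathbb E_{P_t}(\varphi)\Big|\le C\{\varepsilon^{k+1}p^{(k+2)/2}+\varepsilon^3p^{3/2}\}.$$

Integration in $t$ completes the proof. $\square$

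## E. Proof of Theorem 3.

For a tree $T$ with a vertex $v$, define the rooted density

$$h_{T,v}(x_v)=\int\prod_{ij\in E(T)}K(x_i,x_j)\prod_{i\ne v}\mu(dx_i),$$

and put $J_T=\sum_vh_{T,v}$. Let $H$ be the five-edge tree with two adjacent vertices of degree three. Let $\mathcal T$ consist of the other twelve trees with one to five edges. Write $\mathcal P_s$ for the measures in $\mathcal P$ that are symmetric about zero. The next two lemmas are proved in Sections G.2 and G.3.

**Lemma 2.** *Let $(a,b)=(-1/2,1/2)$. The functions $1$ and $J_T$, $T\in\mathcal T$, are linearly independent in $L^2(\mu)$ for all $\mu$ in an open dense subset of $\mathcal P$. The same is true with $\mathcal P_s$ in place of $\mathcal P$.*

**Lemma 3.** *Put $k=5$ in cases (a) and (b) of Theorem 3, and $k=4$ in case (c). Put $b_t=1/2+t$. There exist $t_0\in(0,1/2]$, a smooth function $a_t\in[-1,-1/2]$ with $a_0=-1/2$, and a smooth function $\vartheta_t(u)\in[-L,L]$ on $[0,t_0]\times[0,1]$, with the following properties.*

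*(i) For uniform $U$, the law $\mu_0$ of $\vartheta_0(U)$ is an interior point of $\mathcal U$.*

*(ii) For every tree $T$ with at most $k$ edges, $\tau(T,W_t)$ is constant in $t$, where*

$$W_t(u,u')=a_t+(b_t-a_t)\,\sigma\{\vartheta_t(u)+\vartheta_t(u')\}.$$

*(iii) In case (b), $a_t=-b_t$. In case (c), $a_t$ is constant.*

Put $\varepsilon=\gamma_*/2$. For $s\in[0,t_0]$, let $\alpha_s=1/2+\varepsilon a_s$ and $\beta_s=1/2-\varepsilon b_s$. These rates satisfy $\gamma_s\in[\varepsilon,2\varepsilon]$. They are equal in case (b), and $\alpha_s$ is constant in case (c). We compare $s=0$ with $s=t$.

*Separation.* We have $\beta_0-\beta_t=\varepsilon t$ and $\alpha_t\le\alpha_0$. The logarithm of each ratio in (2.2) therefore increases by at least $\varepsilon t$, so $\pi_t-\pi_0\ge\varepsilon t$. Also $\pi_s\le4\gamma_s\le8\varepsilon$. For either loss, the losses of any estimate under the two hypotheses thus add up to at least $t/8$.

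*Case 1: $\varepsilon^2p\le1$.* Under hypothesis $s$, give the node parameters the prior $\theta_i=\vartheta_s(U_i)$. The marginal law of $\mathbf Z$ is then $P_s$.

The Wasserstein distance from $\mu_{\boldsymbol\theta}$ to $\mu_0$ is at most $\|\vartheta_s-\vartheta_0\|_\infty+o_{\rm p}(1)$, where the last term does not depend on $s$. After reducing $t_0$, we have $\eta_p=\sup_s\mathbb P(\mu_{\boldsymbol\theta}\notin\mathcal U)\to0$.

Take

$$t=\frac{c}{1+\varepsilon^{k+1}p^{(k+2)/2}}.$$

For small $c$, Theorem 2 gives ${\rm TV}(P_t,P_0)\le1/2$. Truncate both losses at $t/8$. Their sum is still at least $t/8$, so the two Bayes risks add up to at least $t/16$. Parameters outside $\mathcal U$ contribute at most $\eta_pt/4$ to this sum. Hence the minimax risk is at least $t/64$ for large $p$.

In this case $\varepsilon^{k+1}p^{(k+2)/2}\le\varepsilon p$. Therefore $t\gtrsim r_{k+1}(\gamma_*)$.

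*Case 2: $\varepsilon^2p>1$.* Use one fixed $\boldsymbol\theta$ with $\mu_{\boldsymbol\theta}\in\mathcal U$ under both hypotheses. Such a vector exists for large $p$. The edge probabilities lie in $[1/4,3/4]$ and differ by $O(\varepsilon t)$. The Kullback–Leibler divergence is thus $O(p^2\varepsilon^2t^2)$.

Take $t=c/(\varepsilon p)$ with $c$ small. By Pinsker's inequality the total variation distance is at most $1/2$, so the minimax risk is at least $t/32$. Now $\varepsilon^{k+1}p^{(k+2)/2}\ge\varepsilon p$, and again $t\gtrsim r_{k+1}(\gamma_*)$. $\square$

## F. Proof of Theorem 4.

We use the following lemma, proved in Section G.4.

**Lemma 4.** *Let $K(x,y)=\Phi(x+y)-1/2$ and $k\ge1$. For all $\mu$ in an open dense subset of $\mathcal P$, the function $1$ and the functions $J_T$, over all trees $T$ with one to $k$ edges, are linearly independent in $L^2(\mu)$.*

Apply Step 1 of Section G.3 to this family of trees. That step uses only the linear independence and the smoothness of the link. It gives a curve as in Lemma 3, with $a_t=-1/2$, along which all tree densities up to $k$ edges are constant.

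The argument of Section E now gives $\mathcal R_\alpha(\gamma_*)\gtrsim r_{k+1}(\gamma_*)$, for every fixed $k\ge1$. If $\gamma_*\le p^{-1/2-\eta}$ and $(k+1)\eta\ge1/2$, then $r_{k+1}(\gamma_*)=1$. $\square$

## G. Proofs of Lemmas 1–4.

### G.1. Proof of Lemma 1.

Write $Y_{ij}=K(\theta_i,\theta_j)+\xi_{ij}$. Expand $\hat\tau_F=\sum_{S\subset E(F)}R_S$, where $S$ is the set of edges that carry a factor $\xi$. The proportion of noninjective maps $[7]\to[p]$ is at most $21/p$. Hence $|R_\emptyset-\tau_F|\lesssim\gamma^e/p$.

Let $S$ have $s\ge1$ edges, which cover $v$ vertices. Since $S$ is a forest, $v\ge s+1$. The term $R_S$ is a linear combination of at most $p^v$ distinct products of $\xi$'s. These products are orthogonal and bounded by one, and each has a coefficient of size $O(\gamma^{e-s}p^{-v})$. Thus

$$\{\mathbb E(R_S^2)\}^{1/2}\lesssim\gamma^{e-s}p^{-v/2}\le\gamma^e\cdot\gamma^{-s}p^{-(s+1)/2}.$$

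The last factor is geometric in $s$. Over $1\le s\le k$, it is largest at $s=1$ or $s=k$. $\square$

### G.2. Proof of Lemma 2.

Let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_s$. We consider finite lists of functions, each a fixed linear combination of rooted densities. Call a list *generic* if it is linearly independent in $L^2(\mu)$ for all $\mu$ in an open dense subset of $\mathcal Q$. Finitely supported measures are dense in $\mathcal Q$. So any finitely many generic lists are each independent at a common finitely supported measure.

*Step 1: a criterion.* We claim that a list is generic if, for one $\mu\in\mathcal Q$, its members are linearly independent as functions on $\mathbb R$.

Such independence is witnessed by a nonzero determinant of values at finitely many points. It therefore persists for a mixture $\mu'$ of $\mu$ with a small amount of the uniform law on $[-L,L]$. Rooted densities are real analytic, so the list is independent in $L^2(\mu')$.

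The Gram determinant of the list is weakly continuous in the measure. Along any segment $(1-s)\nu+s\mu'$ it is a polynomial in $s$, which is nonzero at $s=1$. It is thus nonzero for some arbitrarily small $s$. This proves the claim.

*Step 2: poles.* For a neighbor $w$ of $v$, let $T_w$ be the component of $w$ in $T-v$. Then

$$h_{T,v}=\prod_{w\sim v}Kh_{T_w,w}.\tag{G.1}$$

Let $\mu$ be finitely supported, and let $y$ be an atom with mass $\omega$. All rooted densities are rational functions of $z=e^x$. The function $K(x,y)=-1/2+z/(z+e^{-y})$ has a simple pole at $z=-e^{-y}$. At that point, $Kg(x)-g(y)\,\omega K(x,y)$ is regular for every $g$. By (G.1), the pole of $h_{T,v}$ has order at most $\deg(v)$.

Suppose that $\sum_Tc_TJ_T$ is constant on $\mathbb R$, and that all trees with $c_T\ne0$ have maximum degree at most $n$, where $n\ge1$. Divide by $\{\omega K(x,y)\}^n$ and let $z\to-e^{-y}$. This gives

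$$\sum_Tc_TL_n(T)=0\ \text{ at every atom of }\mu,\qquad L_n(T)=\sum_{v:\,\deg(v)=n}\ \prod_{w\sim v}h_{T_w,w}.\tag{G.2}$$

*Step 3: two auxiliary lists.* The list $(1,d)$ is generic because $d$ is strictly increasing.

The list $(1,d,Kd,d^2)$ is also generic. To see this, take a finitely supported $\mu$ with at least two atoms, and suppose $c_0+c_1d+c_2Kd+c_3d^2=0$ on $\mathbb R$. The double poles give $c_3=0$. The simple poles give $c_1+c_2d(y)=0$ at every atom, so $c_1=c_2=0$. Then $c_0=0$, and Step 1 applies.

Next, let $\mathsf P_k$ be the path with $k$ edges, including the single vertex $\mathsf P_0$. We have

$$J_{\mathsf P_k}=\sum_{i+j=k}(K^i1)(K^j1),\qquad L_2(\mathsf P_k)=J_{\mathsf P_{k-2}}\quad(k\ge2).$$

In particular $J_{\mathsf P_0}=1$ and $J_{\mathsf P_1}=2d$. For the same $\mu$, suppose $\sum_{k=0}^3c_kJ_{\mathsf P_k}=0$ on $\mathbb R$. By (G.2), $c_2+2c_3d=0$ at every atom. So $c_2=c_3=0$, and then $c_0=c_1=0$. Thus $(J_{\mathsf P_0},\ldots,J_{\mathsf P_3})$ is generic.

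*Step 4: the twelve trees.* Let $S(l_1,\ldots,l_n)$ be the tree formed by joining paths of lengths $l_1,\ldots,l_n$ at a common endpoint. The members of $\mathcal T$ are as follows.

| Maximum degree $n$ | Trees $T$ | $L_n(T)$ |
|---|---|---|
| 5 | $S(1,1,1,1,1)$ | $1$ |
| 4 | $S(1,1,1,1),\ S(2,1,1,1)$ | $1,\ d$ |
| 3 | $S(1,1,1),\ S(2,1,1),\ S(3,1,1),\ S(2,2,1)$ | $1,\ d,\ Kd,\ d^2$ |
| 2 | $\mathsf P_2,\ \mathsf P_3,\ \mathsf P_4,\ \mathsf P_5$ | $J_{\mathsf P_0},\ J_{\mathsf P_1},\ J_{\mathsf P_2},\ J_{\mathsf P_3}$ |
| 1 | $\mathsf P_1$ | $2$ |

By Step 3, we can choose a finitely supported $\mu$ for which the last entry of each row is a linearly independent list in $L^2(\mu)$. Suppose $\sum_{T\in\mathcal T}c_TJ_T$ is constant on $\mathbb R$. Applying (G.2) with $n=5,4,3,2,1$ in turn shows that the coefficients in each row vanish. Step 1 completes the proof. $\square$

### G.3. Proof of Lemma 3.

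*Step 1: holding twelve densities fixed.* The laws of $\vartheta(U)$, for smooth $\vartheta:[0,1]\to(-L,L)$, are dense in $\mathcal P$. This follows by approximating quantile functions in $L^1$. For a symmetric target, replacing $\vartheta(u)$ by $\{\vartheta(u)-\vartheta(1-u)\}/2$ gives symmetric approximations.

Choose such a $\vartheta_0$ whose law $\mu_0$ is interior to $\mathcal U$ and satisfies the conclusion of Lemma 2. In case (b), choose $\mu_0$ symmetric.

The support of $\mu_0$ is a nondegenerate interval. The derivatives $J_T'$, $T\in\mathcal T$, are therefore linearly independent in $L^2(\mu_0)$, since a relation among them would make a combination of the $J_T$ constant on that interval. With these functions held fixed, define

$$\vartheta^{\boldsymbol\lambda}(u)=\vartheta_0(u)+\sum_{S\in\mathcal T}\lambda_SJ_S'\{\vartheta_0(u)\}.$$

Let $\tau_T(a,b,\boldsymbol\lambda)$ be the density of $T$ in the kernel $a+(b-a)\sigma\{\vartheta^{\boldsymbol\lambda}(u)+\vartheta^{\boldsymbol\lambda}(u')\}$. This is a smooth function. Differentiating at each vertex of $T$ in turn gives

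$$\frac{\partial\tau_T}{\partial\lambda_S}(-1/2,1/2,\mathbf 0)=\int J_T'J_S'\,d\mu_0.$$

This Gram matrix is nonsingular. The implicit function theorem gives a smooth $\boldsymbol\lambda(a,b)$ near $(-1/2,1/2)$, vanishing at that point, which keeps $\tau_T$ constant for all $T\in\mathcal T$. For any smooth curve $(a_t,b_t)$ starting there, put $\vartheta_t=\vartheta^{\boldsymbol\lambda(a_t,b_t)}$. Its values lie in $[-L,L]$ for small $t$.

Taking $a_t=-1/2$ proves case (c).

*Step 2: the thirteenth density.* Let $A_1,B_1,D_1$ denote their values at $t=0$. By Proposition 2(b), for small $t$ we may define

$$a_t=\frac{D_1-b_tB_1}{b_tA_1+B_1}.\tag{G.3}$$

Proposition 2(a) gives $a_0=-1/2$. The derivative at zero is $-(a_0A_1+B_1)/(b_0A_1+B_1)$, which is negative. So $a_t\in[-1,-1/2]$ for small $t$.

The forests in $Aw_1$ and $Bw_1$ have at most four edges, and the density of a forest is the product of the densities of its components. Hence $A_1$ and $B_1$ are constant along the curve. By Proposition 2(a) at time $t$ and (G.3), $D_1$ is constant too.

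Reading off the four monomials of $Dw_1$ gives

$$D_1=\tau(H,W_t)+\tau(\mathsf P_5,W_t)-2\,\tau\{S(2,2,1),W_t\}.$$

The last two trees belong to $\mathcal T$. Therefore $\tau(H,W_t)$ is constant, which proves case (a).

In case (b), $\mu_0$ is symmetric and $K(-x,-y)=-K(x,y)$ at $t=0$. Every forest with an odd number of edges then has density zero. So $A_1=D_1=0$, and (G.3) reduces to $a_t=-b_t$. $\square$

### G.4. Proof of Lemma 4.

Let $y_1,\ldots,y_n$ be linearly independent over the rationals. For nonnegative integers $l_1,\ldots,l_n$, as $x\to-\infty$,

$$\log\prod_j\Phi(x+y_j)^{l_j}=-\frac{x^2}{2}\sum_jl_j-x\sum_jl_jy_j+O(\log|x|).$$

Distinct exponent vectors give distinct values of $\sum_jl_jy_j$. The ratio of two distinct monomials therefore tends to zero or infinity, and one term dominates any nontrivial linear combination. Thus the functions $\Phi(\cdot+y_j)$ are algebraically independent, and so are the functions $K(\cdot,y_j)$.

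Let $\mathcal H_k$ list the rooted densities of all rooted trees with at most $k$ edges, one for each isomorphism class. We show by induction that $\mathcal H_k$ is generic in $\mathcal P$. This is clear for $\mathcal H_0=(1)$.

Suppose $\mathcal H_{k-1}$ is generic. Finitely supported measures with rationally independent atoms are dense, so we can choose one for which $\mathcal H_{k-1}$ is independent in $L^2(\mu)$. The functions $Kh$, $h\in\mathcal H_{k-1}$, are then linearly independent linear forms in the $K(\cdot,y_j)$. Hence they are algebraically independent.

A rooted tree is determined by the multiset of its branches. By (G.1), the members of $\mathcal H_k$ are therefore distinct monomials in these functions, and so are linearly independent on $\mathbb R$. Step 1 of Section G.2, which holds also for the probit kernel, shows that $\mathcal H_k$ is generic.

Finally, $1$ and the $J_T$ are positive linear combinations of disjoint nonempty subsets of $\mathcal H_k$. They are linearly independent whenever $\mathcal H_k$ is. $\square$

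## References.

Bangachev, K. and Bresler, G. (2025). Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, **49**, 503–532.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, **39**, 1012–1041.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *The Annals of Statistics*, **52**, 708–728. arXiv:2112.10151.

Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *Journal of the American Statistical Association*, **117**, 361–374.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. *The Econometrics Journal*, **20**, S1–S13.

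Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *The Annals of Applied Probability*, **21**, 1400–1435.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, **45**, 2309–2352.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica*, **85**, 1033–1063.

Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics*, **87**, 239–269.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Memoirs of the American Mathematical Society*, **111**, no. 534.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

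Karwa, V., Krivitsky, P. N. and Slavković, A. (2017). Sharing social network data: differentially private estimation of exponential family random graph models. *Journal of the Royal Statistical Society Series C*, **66**, 481–500.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: differentially private β-model and synthetic graphs. *The Annals of Statistics*, **44**, 87–112.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

Peixoto, T. P. (2018). Reconstructing networks with unknown and heterogeneous errors. *Physical Review X*, **8**, 041011.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
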